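# Sequential approximate optimality conditions for mixed-integer convex vector minimization in reflexive Banach spaces and application to multiobjective fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ed-dahdah, Laghdir, Echchaabaoui and Mabrouk described the weak and proper approximate Pareto subdifferentials of a sum of composed convex vector mappings on reflexive Banach spaces by one weight and one sequence of multipliers. Under the same convexity, monotonicity and closedness assumptions on the mappings, we extend their theorem to the nonconvex case in which $k$ of the variables must be integers. At most $2^k$ fixed weights, each with one sequence of multipliers, give a necessary and sufficient condition. No constraint qualification and no boundedness is needed, and $2^k$ cannot be lowered even for linear problems with two objectives. More generally, the integer lattice can be replaced by any set $\Lambda\subset\mathbb R^k$ whose covering number $\chi(\Lambda)$, defined below, is finite. For closed $\Lambda$, this is exactly the number of sequences required in the worst case, and it is finite if and only if the Helly number of $\Lambda$ is finite. We apply the result to cone constrained and multiobjective fractional programs.

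**AMS subject classifications (2020):** Primary 90C46; Secondary 90C29, 90C11, 90C32, 52A35.

**Keywords:** Vector optimization; Approximate Pareto subdifferential; Sequential optimality conditions; Mixed-integer convex programming; Helly number.

## 1 Introduction

Planning and design models often combine several criteria, some of them ratios, with indivisible decisions such as the number of machines to install. Even when all the functions are convex, the feasible set of such a model is not, and an efficient point need not minimize any weighted sum of the criteria.

For convex problems, constraint qualifications can be avoided by passing to limits of multipliers. This approach was developed by Hiriart-Urruty and Phelps [15], Thibault [19], Jeyakumar, Lee, and Dinh [16], and Boţ, Csetnek, and Wanka [4]. Boţ, Grad, and Wanka [5] brought it to vector optimization. Gutiérrez et al. [13] and Moustaid et al. [18] treated approximate subdifferentials, and Hantoute, Kruger, and López [14] treated infinite sums. Ed-dahdah et al. [10, Theorem 3] obtained a sequential formula for the approximate Pareto subdifferentials of $f_1+f_2+\sum_i g_i\circ h_i$. All these characterizations concern convex problems. Sequential conditions also exist for nonconvex problems, but their sufficiency is typically proved under convexity (see [20]).

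For integer variables, the closest works are the following two. Baes, Oertel, and Weismantel [2] certified optimality by a lattice-free polyhedron with at most $2^k$ facets, for scalar finite-dimensional problems satisfying a mixed-integer Slater condition. Basu et al. [3] bounded the size of such certificates by a Helly number, for real-valued convex functions on $\mathbb R^n$ under attainment assumptions. We take from these papers the idea of using a polyhedron and of counting its facets by a Helly-type theorem.

The problem studied here is

$$(P_1)\qquad\begin{cases}\min f(x)\\ x\in C,\quad h_i(x)\in -Z_i^+\quad(i=1,\dots,m),\\ \pi x\in\Lambda,\end{cases}$$

where $x$ ranges over a reflexive Banach space $X$, the data $f$, $C$, $h_i$ satisfy the convexity and closedness assumptions of Section 4, $\pi:X\to\mathbb R^k$ is a continuous linear surjection, and $\Lambda\subset\mathbb R^k$ need not be convex. The main case is $\Lambda=\mathbb Z^k$.

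Our main result, Theorem 4, incorporates the constraint $\pi x\in\Lambda$ into the formula of [10] whenever $\chi(\Lambda)<\infty$. It uses at most $\chi(\Lambda)$ fixed weights and as many sequences, and the case $k=0$ gives back [10, Theorem 3]. In comparison with [2, 3], it needs no Slater or attainment condition, and it covers vector objectives, approximate solutions and infinitely many continuous variables. The price is a passage to the limit, which cannot be avoided even when every feasible integer point is strictly feasible (Example 2).

Section 2 fixes the notation and states the known tools. Section 3 proves the formula and shows that the number of sequences is optimal for closed $\Lambda$. Section 4 treats $(P_1)$, and Section 5 treats fractional programs and gives an example.

## 2 Notation, definitions, and preliminaries

All spaces are real, and ordering cones contain $0$. Let $Y$ be a Hausdorff topological vector space ordered by a convex cone $Y_+\neq Y$ with $\operatorname{int}Y_+\ne\emptyset$. The letter $\sigma\in\{w,p\}$ stands for "weak" or "proper", and $Y_+$ is assumed pointed when $\sigma=p$. With $Y_+^*$ the cone of continuous linear forms that are nonnegative on $Y_+$, put

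$$Y_+^w:=Y_+^*\setminus\{0\},\qquad Y_+^p:=\{y^*\in Y^*:\langle y^*,y\rangle>0\ \text{ for all }y\in Y_+\setminus\{0\}\}.$$

We adjoin to each ordered space a greatest element, at which every positive linear form takes the value $+\infty$. The vector indicator $\delta_S^v$ equals $0$ on $S$ and $+\infty_Y$ elsewhere, and $\delta_S$ is its scalar version.

**Definition 1.** A mapping $G:X\to Y\cup\{+\infty_Y\}$, with domain $\operatorname{dom}G:=G^{-1}(Y)$, is

- *$Y_+$-convex* if $\operatorname{epi}G:=\{(x,y)\in X\times Y:G(x)\le_{Y_+}y\}$ is convex,
- *$Y_+$-epi-closed* if $\operatorname{epi}G$ is closed,
- *star lower semicontinuous* if $y^*\circ G$ is lower semicontinuous for every $y^*\in Y_+^w$.

**Definition 2** (see [10, 11])**.** Let $\varepsilon\in Y$ and $\bar x\in S\cap\operatorname{dom}G$. Consider the vectors $G(\bar x)-\varepsilon-G(x)$ with $x\in S\cap\operatorname{dom}G$. The point $\bar x$ is

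- *$\varepsilon$-$w$-efficient* for $G$ on $S$ if none of these vectors lies in $\operatorname{int}Y_+$,
- *$\varepsilon$-$p$-efficient* if none lies in $\hat Y_+\setminus(-\hat Y_+)$, for some convex cone $\hat Y_+\ne Y$ with $Y_+\setminus\{0\}\subset\operatorname{int}\hat Y_+$.

The set $\partial_\varepsilon^\sigma G(\bar x)$ consists of the continuous linear operators $A\in L(X,Y)$ for which $\bar x$ is $\varepsilon$-$\sigma$-efficient for $G-A$ on $X$.

Call $D\subset Y\setminus\{0\}$ *$\sigma$-admissible* if it is open, convex, stable under positive multiples, and contains $\operatorname{int}Y_+$ (for $\sigma=w$) or $Y_+\setminus\{0\}$ (for $\sigma=p$). Then $Y_+\subset\overline D$, and so $D+Y_+\subset D$. A point is $\varepsilon$-$\sigma$-efficient exactly when the vectors in Definition 2 avoid some $\sigma$-admissible set. For $\sigma=p$, take $D=\operatorname{int}\hat Y_+$ in one direction and $\hat Y_+=D\cup\{0\}$ in the other.

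Let $\varphi$ be a proper convex function on a Banach space, $\bar e\in\operatorname{dom}\varphi$ and $t\ge0$. We write $e^*\in\partial_t\varphi(\bar e)$ if $\varphi(e)-\varphi(\bar e)\ge\langle e^*,e-\bar e\rangle-t$ for all $e$. We put $\partial:=\partial_0$ and $N_t(\bar e,C):=\partial_t\delta_C(\bar e)$. If $\varphi$ is lower semicontinuous, then $\partial_t\varphi(\bar e)\ne\emptyset$ for $t>0$, and the Fenchel–Moreau theorem gives

$$\varphi(e)-\varphi(\bar e)=\sup\{\langle e^*,e-\bar e\rangle-t:\ t\ge0,\ e^*\in\partial_t\varphi(\bar e)\}.\tag{1}$$

**Definition 3.** Let $\emptyset\neq\Lambda\subset\mathbb R^k$.

- For a convex set $K$ disjoint from $\Lambda$, let $\chi(\Lambda,K)$ be the least number of convex sets, each disjoint from $K$, whose union contains $\Lambda$. The *covering number* $\chi(\Lambda)$ is the supremum of $\chi(\Lambda,K)$ over all such $K$.
- The *Helly number* $\operatorname{hel}(\Lambda)$ is the least $N$ with the following property: every finite family of convex sets with no common point in $\Lambda$ has a subfamily of at most $N$ sets with no common point in $\Lambda$.

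These numbers are $\infty$ when no finite value exists. Every convex set, closed or not, has covering number $1$, and $\chi(\Lambda\cup\Lambda')\le\chi(\Lambda)+\chi(\Lambda')$.

We shall use three classical results. The second is a special case of the minimax theorem.

**Theorem 1** ([9])**.** $\operatorname{hel}(\mathbb Z^k)=2^k$.

**Theorem 2** ([12])**.** Let $B$ be a nonempty weakly compact convex subset of a Banach space, $\mathcal M$ a nonempty convex set of continuous affine functions, and $b\in\mathbb R$. If $\sup_{\ell\in\mathcal M}\ell\ge b$ on $B$, then for every $\delta>0$ some $\ell\in\mathcal M$ satisfies $\ell\ge b-\delta$ on $B$.

**Theorem 3** ([6])**.** Let $\varphi$ be proper, convex and lower semicontinuous on a Banach space, let $e^*\in\partial_t\varphi(e_0)$ and let $\delta>0$. There exist $e$ and $\tilde e^*\in\partial\varphi(e)$ with $\|e-e_0\|\le t/\delta$ and $\|\tilde e^*-e^*\|\le\delta$.

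## 3 Sequential formula for the approximate Pareto subdifferential of $f_1+f_2+\sum_{i=1}^m g_i\circ h_i+\delta^v_S$

Throughout this section, $X$ and $Z_1,\dots,Z_m$ $(m\ge0)$ are reflexive Banach spaces, $Z_i$ is ordered by a convex cone $Z_i^+$, and

- $f_1,f_2:X\to Y\cup\{+\infty_Y\}$ are $Y_+$-convex and star lower semicontinuous,
- $h_i:X\to Z_i\cup\{+\infty_{Z_i}\}$ is $Z_i^+$-convex and $Z_i^+$-epi-closed,
- $g_i:Z_i\to Y\cup\{+\infty_Y\}$ is $Y_+$-convex, nondecreasing and star lower semicontinuous, with $g_i(+\infty_{Z_i})=+\infty_Y$,
- $\pi:X\to\mathbb R^k$ is a continuous linear surjection, $\Lambda\subset\mathbb R^k$ and $S:=\pi^{-1}(\Lambda)$.

The mapping $F:=f_1+f_2+\sum_i g_i\circ h_i$ is $Y_+$-convex. Fix $\bar x\in S\cap\operatorname{dom}F$, $\varepsilon\in Y$ and $A\in L(X,Y)$, and put

$$\bar z_i:=h_i(\bar x),\qquad \Phi(x):=F(x)-F(\bar x)-A(x-\bar x)+\varepsilon.$$

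Thus $A\in\partial^\sigma_\varepsilon(F+\delta^v_S)(\bar x)$ if and only if $\Phi(S\cap\operatorname{dom}F)$ misses $-D$ for some $\sigma$-admissible $D$.

A *multiplier system* $\omega$ for a weight $y^*\in Y_+^w$ consists of tolerances $\alpha_1,\alpha_2,\eta_i,\lambda_i\ge0$ and functionals

$$\begin{cases}x_l^*\in\partial_{\alpha_l}(y^*\circ f_l)(\bar x)&(l=1,2),\\ v_i^*\in\partial_{\eta_i}(y^*\circ g_i)(\bar z_i),\quad z_i^*\in(Z_i^+)^*,\quad u_i^*\in\partial_{\lambda_i}(z_i^*\circ h_i)(\bar x)&(i=1,\dots,m).\end{cases}$$

We attach to it

$$\Sigma(\omega):=x_1^*+x_2^*+\sum_iu_i^*,\qquad \Delta(\omega):=\sum_i\|v_i^*-z_i^*\|,\qquad \tau(\omega):=\alpha_1+\alpha_2+\sum_i(\eta_i+\lambda_i).$$

**Definition 4.** A *$\sigma$-certificate of size $N$* for $A$ consists of weights $y_1^*,\dots,y_N^*\in Y_+^\sigma$, multiplier systems $\omega_{j,n}$ for $y_j^*$ $(n\ge1)$, and affine functions

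$$a_{j,n}(q)=\langle\xi_{j,n},q-\pi\bar x\rangle-c_{j,n}\qquad(q\in\mathbb R^k)$$

with the following properties. For each $j$, as $n\to\infty$,

$$\|\Sigma(\omega_{j,n})-y_j^*\circ A-\pi^*\xi_{j,n}\|\to0,\qquad \Delta(\omega_{j,n})\to0,\tag{2}$$

$$\limsup_n\big(\tau(\omega_{j,n})-c_{j,n}\big)\le\langle y_j^*,\varepsilon\rangle.\tag{3}$$

Moreover, for the open polyhedra $Q_n:=\{q:a_{j,n}(q)<0,\ j=1,\dots,N\}$,

$$\text{each point of }\Lambda\text{ lies in }Q_n\text{ for only finitely many }n.\tag{4}$$

We need four lemmas. Part 2 of the first is the counterpart for $\chi$ of inequalities proved in [1, 7] for the number of facets of maximal $\Lambda$-free convex sets.

**Lemma 1.**

1) If $\chi(\Lambda,K)>N\geq1$, there are a finite set $T\subset\Lambda$ and a nonempty polytope $K_0\subset K$ with $\chi(T,K_0)>N$.

2) If $\Lambda$ is closed, then $\chi(\Lambda)\le\operatorname{hel}(\Lambda)\le(k+1)\chi(\Lambda)$.

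3) $\chi(\mathbb Z^k)=2^k$.

*Proof.* 1) Every colouring of $\Lambda$ with $N$ colours has a finite monochromatic set whose convex hull contains a point of $K$. Otherwise the convex hulls of the colour classes would give $\chi(\Lambda,K)\le N$. The colourings for which a given finite set is monochromatic form an open subset of the compact space $\{1,\dots,N\}^\Lambda$. Hence finitely many such finite sets serve for all colourings. Let $T$ be their union, and let $K_0$ be the convex hull of the corresponding points of $K$. A cover of $T$ by $N$ convex sets missing $K_0$ would define a colouring in which none of these finite sets is monochromatic.

2) Suppose that $\chi(\Lambda,K)>N:=\operatorname{hel}(\Lambda)$. Take $T$ and $K_0$ as in 1), and let $B:=\operatorname{conv}T$. The compact set $\Lambda\cap B$ is covered by finitely many open half-spaces $O_r$ disjoint from $K_0$. The convex sets $B\setminus O_r$ have no common point in $\Lambda$, so at most $N$ of them already have none. The corresponding $O_r$ cover $T$, a contradiction.

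Next, let $C_r$ be finitely many convex sets whose intersection $K$ misses $\Lambda$, and suppose $\chi(\Lambda)<\infty$. Cover $\Lambda$ by at most $\chi(\Lambda)$ convex sets $H_j$ missing $K$. By Helly's theorem, for each $j$ some $k+1$ or fewer of the $C_r$ have no common point in $H_j$. The sets selected for all $j$ together have no common point in $\Lambda$.

3) The upper bound follows from 2) and Theorem 1. For the lower bound, the convex set $[0,1]^k\setminus\{0,1\}^k$ contains the midpoint of any two distinct vertices of the cube. A convex set missing it therefore contains at most one vertex. □

The next lemma is a form of lexicographic separation (see [17]).

**Lemma 2.** If $T,K\subset\mathbb R^k$ are disjoint convex sets, there is an increasing sequence of compact convex sets $E_n$, all disjoint from $K$, with $T\subset\bigcup_nE_n$.

*Proof.* It suffices to find a convex set $H\supset T$ that misses $K$ and is a countable union of compact sets. The convex hulls of the finite partial unions then serve as the $E_n$.

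We argue by induction on the dimension of the ambient affine space. If $T$ or $K$ is empty, as must happen in dimension $0$, take $H$ empty or the whole space, respectively. Otherwise some nonconstant affine function $a$ satisfies $a\ge0$ on $T$ and $a\le0$ on $K$. The induction hypothesis in the hyperplane $\{a=0\}$ gives a set $H_0$ for the traces of $T$ and $K$. Take $H:=\{a>0\}\cup H_0$. □

For a continuous affine function $\ell$ and a subspace $V$, let $|\ell|_V$ denote the norm of the linear part of $\ell$ restricted to $V$. In the next lemma, $E+V$ may miss $\operatorname{dom}\psi$. This is needed for values of $\pi$ at which the problem is infeasible.

**Lemma 3.** Let $\mathcal M$ be a nonempty convex set of continuous affine functions on a reflexive Banach space $U$, and let $\psi:=\sup\mathcal M$. Let $V\subset U$ be a closed subspace, and suppose that $\psi$ is bounded below on $u_0+V$ for some $u_0\in\operatorname{dom}\psi$. Let $\delta>0$.

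1) Some $\ell\in\mathcal M$ satisfies $|\ell|_V\le\delta$.

2) If $E\subset U$ is compact and convex and $\psi\ge0$ on $E+V$, then $\ell$ can be chosen so that also $\ell\ge-\delta$ on $E$.

*Proof.* The closed unit ball $B_V$ of $V$ is weakly compact.

1) Let $\psi\ge b$ on $u_0+V$ and let $R>0$. Theorem 2 on $u_0+RB_V$ gives $\ell\in\mathcal M$ with $\ell(u_0)-R|\ell|_V\ge b-1$. Hence $|\ell|_V\le(\psi(u_0)-b+1)/R$, and we take $R$ large.

2) We may assume $E\neq\emptyset$. Choose $\ell_0\in\mathcal M$ with $|\ell_0|_V\le\delta/2$, then $M>0$ with $\ell_0\ge-M$ on $E$, and put $R:=2(M+\delta)/\delta$. Theorem 2 on $E+RB_V$ gives $\ell_1\in\mathcal M$ with

$$\mu-R|\ell_1|_V\ge-\delta,\qquad\text{where }\mu:=\min_E\ell_1.$$

If $\mu\le0$, then $|\ell_1|_V\le\delta/R\le\delta$ and $\mu\ge-\delta$, so $\ell_1$ works. If $\mu>0$, put $\theta:=M/(M+\mu)$ and $\ell:=\theta\ell_1+(1-\theta)\ell_0$. On $E$ we have $\ell\ge\theta\mu-(1-\theta)M=0$. Since $\theta\mu\le M$,

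$$|\ell|_V\le\frac{\theta(\mu+\delta)}R+\frac\delta2\le\delta.\qquad\square$$

As in [10], we separate the compositions by passing to $U:=X\times\prod_iZ_i$, here with the sum norm. For $y^*\in Y^w_+$, a multiplier system $\omega$ for $y^*$, and $u=(x,z_1,\dots,z_m)$, define

$$\begin{aligned}\psi_{y^*}(u):={}&\sum_{l=1}^2(y^*\circ f_l)(x)+\sum_i\big[(y^*\circ g_i)(z_i)+\delta_{\operatorname{epi}h_i}(x,z_i)\big]-\langle y^*,F(\bar x)+A(x-\bar x)-\varepsilon\rangle,\\ \ell_\omega(u):={}&\langle\Sigma(\omega)-y^*\circ A,x-\bar x\rangle+\sum_i\langle v_i^*-z_i^*,z_i-\bar z_i\rangle-\tau(\omega)+\langle y^*,\varepsilon\rangle.\end{aligned}$$

For $x\in\operatorname{dom}F$, write $\hat u(x):=(x,h_1(x),\dots,h_m(x))$.

**Lemma 4.**

1) For a fixed $y^*$, the functions $\ell_\omega$ form a nonempty convex set whose supremum is $\psi_{y^*}$.

2) If $u=(x,z_1,\dots,z_m)\in\operatorname{dom}\psi_{y^*}$, then $x\in\operatorname{dom}F$ and $\psi_{y^*}(u)\ge\langle y^*,\Phi(x)\rangle$. For every $x\in\operatorname{dom}F$, we have $\psi_{y^*}(\hat u(x))=\langle y^*,\Phi(x)\rangle$.

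*Proof.* 1) The inclusion $(u_i^*,-z_i^*)\in\partial_{\lambda_i}\delta_{\operatorname{epi}h_i}(\bar x,\bar z_i)$ means that

$$\langle u_i^*,x-\bar x\rangle-\langle z_i^*,h_i(x)+z-\bar z_i\rangle\le\lambda_i\qquad(x\in\operatorname{dom}h_i,\ z\in Z_i^+).$$

This holds exactly when $z_i^*\in(Z_i^+)^*$ and $u_i^*\in\partial_{\lambda_i}(z_i^*\circ h_i)(\bar x)$. A multiplier system is therefore an independent choice of one approximate subgradient, with its tolerance, for each of the proper convex lower semicontinuous functions

$$y^*\circ f_1,\qquad y^*\circ f_2,\qquad y^*\circ g_i,\qquad\delta_{\operatorname{epi}h_i}.\tag{5}$$

These choices form a convex set, on which $\ell_\omega$ depends affinely. Adding the identities (1) for the functions (5) gives the supremum.

2) For such $u$, we have $h_i(x)\le_{Z_i^+} z_i\in\operatorname{dom}g_i$, so $g_i(h_i(x))\le_{Y_+} g_i(z_i)$ by monotonicity. This gives the first assertion, and the second follows from the definitions. □

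We can now prove the main result.

**Theorem 4.** Under the assumptions of this section, let $\sigma\in\{w,p\}$ and $\chi(\Lambda)<\infty$. Then

$$A\in\partial_\varepsilon^\sigma\Big(f_1+f_2+\sum_{i=1}^mg_i\circ h_i+\delta_S^v\Big)(\bar x)$$

if and only if $A$ has a $\sigma$-certificate. In that case it has one of size at most $\chi(\Lambda)$. For $\Lambda=\mathbb Z^k$, this bound is $2^k$.

*Proof.* **Sufficiency.** Let a certificate be given, and let $x\in\operatorname{dom}F$. By (2) and (3),

$$\liminf_n\big[\ell_{\omega_{j,n}}(\hat u(x))-a_{j,n}(\pi x)\big]\ge0.$$

Lemma 4 then yields

$$\limsup_na_{j,n}(\pi x)\le\langle y_j^*,\Phi(x)\rangle\qquad(j=1,\dots,N).\tag{6}$$

Let $q\in\Lambda$. By (4), there is a $j$ such that $a_{j,n}(q)\ge0$ for infinitely many $n$. For this $j$,

$$\langle y_j^*,\Phi(x)\rangle\ge0\qquad\text{for all }x\in\operatorname{dom}F\text{ with }\pi x=q.\tag{7}$$

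Hence $\Phi(S\cap\operatorname{dom}F)$ misses $-D$, where $D:=\{y:\langle y_j^*,y\rangle>0,\ j=1,\dots,N\}$. This set is $\sigma$-admissible because all the weights lie in $Y_+^\sigma$.

**Necessity.** Let $D$ be $\sigma$-admissible, and suppose that $\Phi(S\cap\operatorname{dom}F)$ misses $-D$.

*Step 1: covering $\Lambda$.* The set

$$K:=\pi\big(\{x\in\operatorname{dom}F:\Phi(x)\in-D\}\big)\tag{8}$$

is disjoint from $\Lambda$. It is convex because $\Phi$ is $Y_+$-convex and $D+Y_+\subset D$. Cover $\Lambda$ by $N:=\chi(\Lambda,K)$ convex sets missing $K$, and apply Lemma 2 to each of them. We obtain compact convex sets $E_{j,n}$, increasing in $n$, such that the convex sets $H_j:=\bigcup_nE_{j,n}$ miss $K$ and cover $\Lambda$. Number them so that $\pi\bar x\in H_1$.

*Step 2: choosing the weights.* Put $X_j:=\operatorname{dom}F\cap\pi^{-1}(H_j)$. Suppose that $X_j\ne\emptyset$, as is the case for $j=1$. The convex set $\Phi(X_j)+Y_+$ misses the open convex set $-D$, so a nonzero continuous linear form $y_j^*$ separates the two. Since $D$ is open and stable under positive multiples, we can choose the sign so that

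$$y_j^*>0\ \text{ on }D,\qquad\langle y_j^*,\Phi(x)\rangle\ge0\ \text{ for }x\in X_j.$$

In particular, $y_j^*\in Y_+^\sigma$. Pick $x_j\in X_j$. If $X_j=\emptyset$, put $y_j^*:=y_1^*$ and $x_j:=\bar x$.

Let $V:=\ker\pi\times\prod_iZ_i$. In both cases, Lemma 4 shows that $\hat u(x_j)\in\operatorname{dom}\psi_{y_j^*}$ and that

$$\psi_{y_j^*}\ge0\quad\text{on }\ \pi^{-1}(H_j)\times\prod_iZ_i\quad\text{and on }\ \hat u(x_j)+V.\tag{9}$$

*Step 3: choosing the multipliers.* Let $J:\mathbb R^k\to X$ be a linear right inverse of $\pi$, and define

$$u(q):=(\bar x+J(q-\pi\bar x),\bar z_1,\dots,\bar z_m).$$

The set $u(E_{j,n})$ is compact and convex, and $u(E_{j,n})+V=\pi^{-1}(E_{j,n})\times\prod_iZ_i$. By (9) and Lemmas 3 and 4, there is a multiplier system $\omega_{j,n}$ for $y_j^*$ with

$$|\ell_{\omega_{j,n}}|_V\le\frac1n,\qquad\ell_{\omega_{j,n}}\ge-\frac1n\ \text{ on }u(E_{j,n}).\tag{10}$$

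Put

$$\rho_{j,n}:=\Sigma(\omega_{j,n})-y_j^*\circ A,\qquad\xi_{j,n}:=J^*\rho_{j,n},\qquad c_{j,n}:=\tau(\omega_{j,n})-\langle y_j^*,\varepsilon\rangle-\frac1n.$$

Then (3) holds. The operator $I-J\pi$ maps $X$ into $\ker\pi$, so (10) gives

$$\|\rho_{j,n}-\pi^*\xi_{j,n}\|=\|\rho_{j,n}\circ(I-J\pi)\|\le\frac{\|I-J\pi\|}n,\qquad\Delta(\omega_{j,n})\le\frac mn.$$

This proves (2). Finally, $a_{j,n}(q)=\ell_{\omega_{j,n}}(u(q))+1/n\ge0$ for $q\in E_{j,n}$. Each $q\in\Lambda$ belongs to $E_{j,n}$ for some $j$ and all large $n$, which proves (4). □

**Remark 1** (the case $k=0$)**.** Here $S=X$, one weight suffices, and (4) says that $c_{1,n}\le0$ for large $n$. The condition of Theorem 4 becomes

$$\Sigma(\omega_n)\to y^*\circ A,\qquad\Delta(\omega_n)\to0,\qquad\limsup_n\tau(\omega_n)\le\langle y^*,\varepsilon\rangle.$$

To put this in the form of [10, Theorem 3], write the components of $\omega_n$ as $e^*_{r,n}\in\partial_{t_{r,n}}\varphi_r(\bar e_r)$, where $\varphi_r$ runs through the functions (5). Pass to a subsequence along which the tolerances converge, and choose constants $t_r\ge\lim_nt_{r,n}$ with sum $\langle y^*,\varepsilon\rangle$.

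Fix a system $\omega_0$ whose $r$th tolerance is $t_r/2$ whenever $t_r>0$. Replace $\omega_n$ by $(1-\theta_n)\omega_n+\theta_n\omega_0$, with $\theta_n\to0$ slowly enough. If $t_r>0$, then $t_{r,n}\le t_r$ for large $n$, and we keep the base point $\bar e_r$.

If $t_r=0$, apply Theorem 3 with $\delta=\sqrt{t_{r,n}}+1/n$. This gives exact subgradients, at distance $o(1)$ from $e^*_{r,n}$, at points converging to $\bar e_r$. Their linearization errors tend to zero, because $e^*\in\partial_t\varphi(\bar e)$ and $\tilde e^*\in\partial\varphi(e)$ imply

$$0\le\varphi(\bar e)-\varphi(e)-\langle\tilde e^*,\bar e-e\rangle\le t+\|\tilde e^*-e^*\|\,\|e-\bar e\|.\tag{11}$$

An exact normal $(u^*,-z^*)$ to $\operatorname{epi}h_i$ at $(x,z)$ satisfies $z^*\in(Z_i^+)^*$, $u^*\in\partial(z^*\circ h_i)(x)$ and $\langle z^*,z-h_i(x)\rangle=0$. We thus obtain the conditions of [10, Theorem 3], with the tolerances called $\gamma_i$ there equal to zero.

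**Remark 2** (exact subgradients)**.** For any $k$, every component of a certificate can be taken to be an exact subgradient of the corresponding function (5) at some point.

Indeed, let $e^*\in\partial_t\varphi(\bar e)$. Since $\varphi-e^*$ is bounded below, $e^*\in\partial_{1/n}\varphi(e_0)$ for some $e_0$. Apply Theorem 3 with $\delta\le1/n$ so small that $\delta\|e_0-\bar e\|\le1/n$. By (11), the resulting exact subgradient lies in $\partial_{t+2/n}\varphi(\bar e)$, and it is within $1/n$ of $e^*$. These changes preserve (2) and (3).

The next theorem shows that the bound on the size is exact.

**Theorem 5.**

1) Under the assumptions of this section, let $A\in\partial^w_\varepsilon(F+\delta_S^v)(\bar x)$, and let $K$ be the set (8) for $D=\operatorname{int}Y_+$. The least size of a $w$-certificate for $A$ is $\chi(\Lambda,K)$. If this number is infinite, no certificate exists.

2) Let $\Lambda$ be closed and $1\le N<\chi(\Lambda)$. Take $X=\mathbb R^k$, $\pi=I$, $Y=\mathbb R$ and $\varepsilon=0$. There are a Lipschitz convex function $F$ and a minimizer $\bar x$ of $F$ on $\Lambda$ at which $A=0$ has no certificate of size at most $N$. Hence, for closed $\Lambda$, a bound on the size valid for all data exists if and only if $\operatorname{hel}(\Lambda)<\infty$.

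3) For each $k\ge1$, there is a linear problem with two objectives and $k$ integer variables having a properly efficient point with the following property. For either $\sigma$, every $\sigma$-certificate for $A=0$, $\varepsilon=0$ contains $2^k$ pairwise nonproportional weights.

*Proof.* 1) The proof of Theorem 4 constructs a certificate of size $\chi(\Lambda,K)$ when this number is finite. Conversely, take a certificate of size $N$ and a free ultrafilter $\mathcal U$ on the positive integers. The sets

$$H_j:=\big\{q:\{n:a_{j,n}(q)\ge0\}\in\mathcal U\big\}$$

are convex, and they cover $\Lambda$ by (4). They miss $K$ by (6), since $y_j^*<0$ on $-\operatorname{int}Y_+$. Thus $\chi(\Lambda,K)\le N$.

2) By Lemma 1, some nonempty polytope $K_0$ disjoint from $\Lambda$ satisfies $\chi(\Lambda,K_0)>N$. The function $F:=\operatorname{dist}(\cdot,K_0)$ attains a positive minimum on $\Lambda$ at some point $\bar x$. The set $K=\{F<F(\bar x)\}$ contains $K_0$, so $\chi(\Lambda,K)>N$ and 1) applies. The last assertion follows from Theorem 4 and Lemma 1.

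3) Write $x=(q,s,t)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$, and take $\pi x=q$, $\Lambda=\mathbb Z^k$, $Y_+=\mathbb R^2_+$, $m=0$ and $\bar x=0$. Let

$$f_1(x):=\Big(t,\,-t-\sum_{r=1}^k2^{r-1}s_r\Big),\qquad f_2:=\delta_C^v,$$

where $C:=\{x:|s_r|\le q_r,\ |t-s_r|\le1-q_r\ \text{ for all }r\}$.

The points of $C\cap S$ are those with $q\in\{0,1\}^k$, $|t|\le1$ and $s=tq$. At such a point, $F(x)=t(1,-\kappa(q))$, where $\kappa(q):=1+\sum_r2^{r-1}q_r$ takes each of the values $1,\dots,2^k$. The admissible set $\{y:\kappa y_1+y_2>0,\ \kappa=1,\dots,2^k\}$ shows that $\bar x$ is properly efficient. By (7), for each $q\in\{0,1\}^k$ some weight is nonnegative at both vectors $\pm(1,-\kappa(q))$. That weight is proportional to $(\kappa(q),1)$. □

If the continuous relaxation is bounded below for one weight, condition (4) can be strengthened so that every polyhedron is lattice-free, as in [2].

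**Theorem 6.** Under the assumptions of this section, let $\Lambda=\mathbb Z^k$ and $A\in\partial_\varepsilon^\sigma(F+\delta_S^v)(\bar x)$. Suppose that $y_0^*\circ(F-A)$ is bounded below on $X$ for some $y_0^*\in Y_+^\sigma$. Then $A$ has a $\sigma$-certificate of size at most $2^k$ with $Q_n\cap\mathbb Z^k=\emptyset$ for every $n$.

*Proof.* By Lemma 4, $\psi_{y_0^*}$ is bounded below on $U$. Lemma 3 with $V=U$ gives systems $\omega_n$ for $y_0^*$ with $|\ell_{\omega_n}|_U\le1/n$. Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, and attach to $\omega_n$ the $2k$ affine functions

$$q\mapsto\pm\tfrac1n\langle e_r,q-\pi\bar x\rangle-\tau(\omega_n)+\langle y_0^*,\varepsilon\rangle.$$

Each label $(r,\pm)$ yields a sequence satisfying (2) and (3).

For a fixed $n$, the set on which all these functions are negative is bounded, so it contains finitely many integer points. Fix a certificate from Theorem 4, of size $N$, and choose $n'\ge n$ such that its polyhedron $Q_{n'}$ contains none of these points. Adding the inequalities $a_{j,n'}<0$, labelled by $j$, we obtain $2k+N$ strict inequalities with no integer solution.

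By Theorem 1, at most $2^k$ of them already have no integer solution. The same set of labels is selected for infinitely many $n$. Keeping these labels and these values of $n$ gives the required certificate. □

**Example 1.** The familiar irrational line of integer programming shows that the boundedness assumption in Theorem 6 cannot be omitted. Take $X=\mathbb R^2$, $\pi=I$, $\Lambda=\mathbb Z^2$, $Y=\mathbb R$, $m=0$, $f_2=0$ and

$$f_1(x):=-x_1+\delta_{\mathbb Rd}(x),\qquad d:=(1,\sqrt2).$$

The only integer point of $\operatorname{dom}F$ is $\bar x=0$, which is therefore optimal. Every multiplier system for a weight $y^*>0$ satisfies $\langle\Sigma(\omega),d\rangle=-y^*$. In a certificate for $A=0$, condition (2) thus gives $\langle\xi_{j,n},d\rangle<0$ for all $j$ and all large $n$. For each such $n$, the same inequalities hold for some rational vector near $d$. Suitable large multiples of that vector lie in $Q_n\cap\mathbb Z^2$.

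## 4 Approximate optimality conditions for a constrained mixed-integer vector minimization problem

We return to $(P_1)$. Let $X$, $Z_i$, $h_i$ and $\pi$ be as in Section 3, with the cones $Z_i^+$ closed. Let $C\subset X$ be closed and convex, and let $f:X\to Y\cup\{+\infty_Y\}$ be $Y_+$-convex and star lower semicontinuous.

**Theorem 7.** Let $\chi(\Lambda)<\infty$, $\varepsilon\in Y$ and $\sigma\in\{w,p\}$. A feasible point $\bar x\in\operatorname{dom}f$ is $\varepsilon$-$\sigma$-efficient for $(P_1)$ if and only if there are $N\le\chi(\Lambda)$ weights $y_j^*\in Y_+^\sigma$ and pairs $(\xi_{j,n},c_{j,n})\in\mathbb R^k\times\mathbb R$ satisfying (4) with the following property. For each $j$, there are tolerances $\alpha_n,\beta_n,\lambda_{i,n}\ge0$ and functionals such that

$$\begin{cases}x_n^*\in\partial_{\alpha_n}(y_j^*\circ f)(\bar x),\qquad r_n^*\in N_{\beta_n}(\bar x,C),\\[1mm] z_{i,n}^*\in(Z_i^+)^*,\qquad u_{i,n}^*\in\partial_{\lambda_{i,n}}(z_{i,n}^*\circ h_i)(\bar x),\\[1mm] \big\|x_n^*+r_n^*+\sum_iu_{i,n}^*-\pi^*\xi_{j,n}\big\|\to0,\\[1mm] \limsup_n\Big[\alpha_n+\beta_n+\sum_i\big(\lambda_{i,n}-\langle z_{i,n}^*,h_i(\bar x)\rangle\big)-c_{j,n}\Big]\le\langle y_j^*,\varepsilon\rangle.\end{cases}\tag{12}$$

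*Proof.* The mappings $f_1:=f$, $f_2:=\delta_C^v$ and $g_i:=\delta^v_{-Z_i^+}$ satisfy the assumptions of Section 3. The point $\bar x$ is $\varepsilon$-$\sigma$-efficient exactly when $0\in\partial_\varepsilon^\sigma(F+\delta_S^v)(\bar x)$. Moreover,

$$v^*\in\partial_\eta\delta_{-Z_i^+}(\bar z_i)\iff v^*\in(Z_i^+)^*\ \text{ and }\ -\langle v^*,\bar z_i\rangle\le\eta.$$

In a certificate given by Theorem 4, we therefore have

$$-\langle z_{i,n}^*,\bar z_i\rangle\le\eta_{i,n}+\|v_{i,n}^*-z_{i,n}^*\|\,\|\bar z_i\|.$$

Hence (2) and (3) imply (12). Conversely, (12) yields a certificate on taking $v_{i,n}^*:=z_{i,n}^*$ and $\eta_{i,n}:=-\langle z_{i,n}^*,\bar z_i\rangle\ge0$. □

## 5 Application to mixed-integer multiobjective fractional programming

With $X$, $C$, $h_i$, $Z_i^+$ and $\pi$ as in Section 4, consider

$$(P_2)\qquad\begin{cases}\min\Big(\dfrac{b_1(x)}{d_1(x)},\dots,\dfrac{b_s(x)}{d_s(x)}\Big)\\[2mm] x\in C,\quad h_i(x)\in-Z_i^+\quad(i=1,\dots,m),\quad\pi x\in\mathbb Z^k.\end{cases}$$

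Here $b_l,-d_l:X\to\mathbb R$ are convex and lower semicontinuous, $d_l>0$ on the feasible set, and $\mathbb R^s$ is ordered by $\mathbb R_+^s$. For a feasible point $\bar x$ and $\varepsilon\in\mathbb R_+^s$, Dinkelbach's transformation [8] leads to

$$\nu_l:=\frac{b_l(\bar x)}{d_l(\bar x)}-\varepsilon_l,\qquad f:=(b_l-\nu_ld_l)_{l=1}^s,\qquad\bar\varepsilon:=(\varepsilon_ld_l(\bar x))_{l=1}^s.$$

**Theorem 8.** Suppose that, for each $l$, either $\nu_l\ge0$ or $d_l$ is continuous and affine. Then $\bar x$ is $\varepsilon$-$w$-efficient for $(P_2)$ if and only if there are at most $2^k$ weights $y_j^*\in\mathbb R_+^s\setminus\{0\}$ and sequences satisfying (4) and (12), with the above $f$ and with $\bar\varepsilon$ in place of $\varepsilon$.

*Proof.* The components of $f$ are convex and lower semicontinuous, and $f(\bar x)=\bar\varepsilon$. At a feasible point $x$, the inequality $b_l(x)/d_l(x)<\nu_l$ holds exactly when the $l$th component of $f(x)-f(\bar x)+\bar\varepsilon$ is negative. So $\bar x$ is $\varepsilon$-$w$-efficient for $(P_2)$ exactly when it is $\bar\varepsilon$-$w$-efficient for $(P_1)$ with $\Lambda=\mathbb Z^k$. Apply Theorem 7 and Lemma 1. □

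The last example shows that, with integer variables, sequences can be indispensable even for smooth data and under strict feasibility.

**Example 2.** Consider

$$\min\Big(\frac{x_2}{x_2+1},\ \frac{e^{-x_1}}{x_2+1}\Big)\quad\text{subject to}\quad h(x):=\tfrac12e^{-x_1}-x_2\le0,\quad x\in\mathbb Z^2,$$

with $C=\mathbb R^2$, $\bar x=(0,1)$ and $\varepsilon=0$. The function $h$ vanishes at no integer point, so every feasible point is strictly feasible. We have $\nu_1=\nu_2=\frac12$ and

$$f(x)=\Big(\frac{x_2-1}2,\ e^{-x_1}-\frac{x_2+1}2\Big).$$

We use two sequences, both with weight $(2,0)$ and with $x_n^*=(0,1)$, $r_n^*=0$, $\alpha_n=\beta_n=0$.

- In the first, $z_n^*=0$, $u_n^*=0$, $\lambda_n=0$, $\xi_{1,n}=(0,1)$ and $c_{1,n}=0$.
- In the second, with $\mu_n:=2e^{n-1}/n\ge2$,
$$z_n^*=\mu_n,\quad u_n^*=\Big(-\frac1n,-\mu_n\Big),\quad\lambda_n=\frac{\mu_n}2-1,\quad\xi_{2,n}=(0,1-\mu_n),\quad c_{2,n}=\mu_n-1.$$

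The inequality $e^t\ge1+t$ gives $\mu_nh(x)\ge1-x_1/n-\mu_nx_2$, that is, $u_n^*\in\partial_{\lambda_n}(\mu_nh)(\bar x)$. The two residuals in (12) have norms $0$ and $1/n$, and both brackets vanish. Finally, $Q_n=\{q:0<q_2<1\}$ contains no integer point. By Theorem 8, $\bar x$ is weakly efficient.

No certificate of any size consists of constant sequences. If one did, then by (6) its affine functions would satisfy $a_j\le y_j^*\circ f$ on $\{h\le0\}$. By (4), one of them would be nonnegative at $(t,0)$ for infinitely many positive integers $t$. The points $(t,\frac12e^{-t})$ lie in $\{h\le0\}$, their distance from $(t,0)$ tends to $0$, and $f$ tends to $(-\frac12,-\frac12)$ along them. Since $a_j$ is Lipschitz, we would get $\langle y_j^*,(1,1)\rangle\le0$, which is impossible.

## 6 Conclusion

For data on reflexive Banach spaces satisfying the assumptions of [10], the qualification-free sequential description of weak and proper approximate efficiency extends to problems with $k$ integer variables. The single weight and sequence of the convex case are replaced by at most $2^k$ of each, and this number is optimal. For a general closed set $\Lambda\subset\mathbb R^k$, the optimal number is $\chi(\Lambda)$, which is finite precisely when the Helly number is. In the integer case, the polyhedra in the certificate eventually exclude each lattice point, and they can all be chosen lattice-free when the continuous relaxation is bounded below for one weight.
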